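\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition} \newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark} \newtheorem{rmk}[defn]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Hg}{\mathsf{H}}
\newcommand{\By}{\mathsf{B}}
\newcommand{\elin}{e_{\mathrm{lin}}}
\newcommand{\ecube}{e_{\mathrm{cube}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textbf{The computational value of the margin distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Margin distribution methods try to improve on the hinge loss by using the shape of the margin distribution. We study when a polynomial-time learner can do so. Suppose that some linear classifier has a margin distribution close to a given law $\mu$. A predictor that is told this classifier has to guess only on the symmetric part of $\mu$, whereas hinge minimization may have to guess on its mean-zero part. We prove that if closeness controls only moments of order $p<2$, then for every $\mu$ no polynomial-time learner, proper or improper, has smaller worst-case error than hinge minimization. The lower bound holds for all algorithms if sparse noisy parities are hard to learn, and unconditionally for statistical query algorithms. For polynomial classifiers on the uniform cube the exponent $2$ is sharp: once the margin variance is controlled, the information-theoretic error is attained efficiently. The main tool is a factorization of parity into two Boolean functions, each close in $L^p$ to a polynomial of arbitrarily small relative degree.
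\end{abstract}

\section{Introduction}

A statistical guarantee says that a good predictor can be identified from data. To be useful, it must be matched by a procedure that finds such a predictor in reasonable time. We measure the gap between these two requirements for one of the most studied descriptions of a good classifier, its margin distribution.

We consider binary classification with inputs $x$, labels $y\in\{-1,1\}$, and real-valued scores $f$. The margin of $f$ is the random variable $U=yf(x)$. The first margin bounds used only its lower quantiles \cite{sfbl}. After the objections of Breiman \cite{breiman} and the response of Reyzin and Schapire \cite{reyzin}, attention moved to the whole distribution, and in particular to its mean and variance \cite{zhang}. Holland \cite{holland} proposed \emph{margin pursuit}, which pulls the margins toward a prescribed level using a convex Lipschitz loss. His aim was to combine tractable computation with unbounded inputs, and he suggested that this kind of control could give stronger guarantees for the classifier than the hinge loss does.

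This suggestion raises a question that does not depend on any particular loss. \emph{Given that some linear classifier has a certain margin distribution, how small an error can be reached in polynomial time?} The two extremes are understood. Light-tailed margins allow an efficient learner to compete with the margin error of the classifier, while a small error rate alone does not even allow it to beat random guessing. Little has been known in between, where the margins have a few bounded moments. That is the regime for which robust losses are designed.

\paragraph{Our contributions}
We determine the answer exactly below the second moment. Under the standard hardness assumption for sparse noisy parities, the main results are these.
\begin{itemize}
\item If the margin distribution is known through statistics of growth $O(|u|^p)$ with $p<2$, then the best efficient error is half the optimally scaled hinge risk. This holds at every margin distribution, with no loss in the constant, against all polynomial-time learners (Theorem \ref{thm:hinge}).
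\item For polynomial classifiers on the uniform cube, the best efficient error drops to the information-theoretic value exactly at $p=2$ (Theorem \ref{thm:variance}). The drop can be from $1/2$ to $0$.
\item The same threshold appears when the margins are concentrated about a fixed level with a fixed tail envelope (Theorem \ref{thm:envelope}).
\end{itemize}
The upper bounds use standard techniques. The new part is the matching lower bound.

\section{Problem introduction}

We first review the closest results, and then define the quantity that we compute.

\subsection{Related work}

Earlier optimality results for the hinge loss compare it with restricted families of methods, and allow some slack. Ben-David et al.\ \cite{bendavid} show that it is essentially the best convex loss for guarantees in terms of the margin error. Daniely et al.\ \cite{dls} show that efficient kernel-based convex methods improve its approximation ratio by at most polylogarithmic factors. Both works assume bounded margins. In that setting the hinge loss is not exactly optimal, since other efficient algorithms improve on it \cite{long,birnbaum}.

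Against general learners, Daniely \cite{daniely} proved that weak learning is hard even when some halfspace has arbitrarily small error. Later work obtained such results from other assumptions \cite{tiegel,bangachev}. Daniely's reduction replaces a parity by a low-degree polynomial that agrees with it on most inputs, and we follow this plan. His polynomial is uncontrolled on the remaining inputs, however. The reduction gives no bound on a moment of the margin that is uniform in the exponent of the running time. We need to prescribe the entire margin distribution, together with all moments of order up to $p$.

For light-tailed inputs, polynomial regression runs in polynomial time at each fixed accuracy \cite{kkms,ckkms}. Lower bounds in that setting describe how the exponent grows as the accuracy improves \cite{dkpz,dk26}. Bun and Steinke \cite{bun} show that polynomials cannot approximate halfspaces arbitrarily well under certain heavier tails, which is a barrier to that particular method. In our lower bounds the accuracy and the information about the margins are fixed, and every polynomial running time is excluded.

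On the analytic side, Heilman and Ivanisvili \cite{hi} recently disproved the heat smoothing conjecture for $1<p<2$. They show that functions with only high Fourier frequencies can be noise stable in $L^p$, by iterating a constant-factor gain under substitution. Our Theorem \ref{thm:split} uses the same general strategy, and also exploits the instability of Fourier degree below $L^2$. It requires a different object, namely a Boolean function that is close to both ends of the Fourier spectrum at once. Our two-point estimate is in the style of complex hypercontractivity \cite{weissler,ei}, and our amplification scheme is the one Valiant \cite{valiant84} used for monotone formulas.

\subsection{Efficient error and the reference algorithm}

We work in two models. In both, the learner draws independent examples and may output any classifier. Its running time includes the time needed to evaluate that classifier.
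\begin{itemize}
\item In the \emph{linear model}, the distribution of $(x,y)$ is arbitrary, with $x\in\mathbb{Q}^d$. The scores are $f(x)=\langle w,x\rangle$ with $w\in\R^d$. A learner is efficient if its running time is polynomial in $d$ and the bit length of the inputs.
\item In the \emph{cube model}, $x$ is uniform on $\{-1,1\}^N$ and the labels are arbitrary. The scores are the real polynomials of degree at most $r$. A learner is efficient if there is a constant $C$ such that, for each fixed $r$, it runs in time $O(N^{Cr})$. That is, it is polynomial in the number of features.
\end{itemize}

\begin{defn}[Efficient error]
Let $\M$ be a class of probability laws on $\R$. A learner \emph{attains} $e$ on $\M$ if its expected misclassification probability is at most $e$ whenever some score has its margin law in $\M$. We write $\elin(\M)$ and $\ecube(\M)$ for the infimum of the values attained by efficient learners in the two models.
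\end{defn}

The learner and its exponent may depend on $\M$ and $e$. Mapping a point of the cube to its monomials of degree at most $r$ shows that $\ecube(\M)\le\elin(\M)$.

Our reference procedure is Algorithm \ref{algo:hinge}, where $t_+=\max\{t,0\}$. Its first step is a linear program. Its second step and its analysis follow Kalai et al.\ \cite{kkms}.

\begin{algorithm}
\caption{Hinge minimization with a fitted threshold.}
\label{algo:hinge}
\begin{algorithmic}
\State \textbf{input:} $(x_1,y_1),\ldots,(x_n,y_n)\in\R^d\times\{-1,1\}$
\State $\widehat w\gets$ a minimizer over $\R^d$ of $\sum_i(1-y_i\langle w,x_i\rangle)_+$
\State $\widehat t\gets$ a minimizer over $[-1,1]$ of the training error of $\sign(\langle\widehat w,\cdot\rangle-t)$
\State \textbf{output:} $\sign(\langle\widehat w,\cdot\rangle-\widehat t\,)$
\end{algorithmic}
\end{algorithm}

\begin{prop}[Hinge guarantee]\label{prop:upper}
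For every data distribution, the expected error of Algorithm \ref{algo:hinge} is at most
\[
\tfrac12\inf_{w}\E(1-y\langle w,x\rangle)_+ + c_0\sqrt{d/n},
\]
where $c_0$ is a universal constant.
\end{prop}

\section{Theoretical analysis}

All proofs are given in the appendix.

\paragraph{Notation}
For $p\ge1$, let $\PP_p$ be the set of laws on $\R$ with a finite $p$th moment. We give it the Wasserstein metric $W_p(\mu,\nu)=\min\|U-V\|_p$, where the minimum is over couplings of $U\sim\mu$ and $V\sim\nu$. Convergence in $W_p$ is equivalent to convergence of $\E\,\ell(U)$ for every continuous $\ell$ with $|\ell(u)|=O(1+|u|^p)$ \cite[Theorem 6.9]{villani}. Norms of functions on a cube refer to the uniform measure. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\chi$ for the product of all coordinates. A law is \emph{simple} if it is the law of a function of finitely many fair bits.

\paragraph{Two values of a margin distribution}
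For $U\sim\mu$, define
\[
\Hg(\mu)=\tfrac12\inf_{a\ge0}\E(1-aU)_+,
\qquad
\By(\mu)=\tfrac12\inf_{g}\E(1-g(U)),
\]
where $g$ ranges over the odd Lipschitz functions from $\R$ to $[-1,1]$. The first value is what Proposition \ref{prop:upper} delivers. The second is available to someone who is told $f$ and predicts a random label with mean $g(f(x))$. It is at most $\Prb\{U\le0\}$.

We call $\nu$ a \emph{part of $\mu$ of weight $\lambda$} if $\mu=\lambda\nu+(1-\lambda)\pi$ for some law $\pi$.

\begin{lem}[Mean-zero and symmetric parts]\label{lem:parts}
Let $\mu\in\PP_1$ have nonnegative mean. Then $2\Hg(\mu)$ is the largest weight of a part with mean zero, and $2\By(\mu)$ is the largest weight of a part that is symmetric about zero.
\end{lem}

The first statement is known: $2\Hg$ is the buffered probability of exceedance, which Norton et al.\ \cite{norton} connected to support vector machines. Requiring a nonnegative mean only fixes the sign of the score.

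\paragraph{Assumption and main results, with discussion}
We use one computational assumption. In the sparse noisy parity problem, $S\subset\{1,\ldots,N\}$ is an unknown set of size $k$. An example consists of a uniform $x\in\{-1,1\}^N$ and the label $\chi_S(x)$, flipped independently with probability $\eta$.
\begin{itemize}
\item[A0.] For every $\eta\in(0,1/2)$ there is $c>0$ such that, for all large enough $k$, no randomized algorithm with running time $O(N^{ck})$ recovers each $S$ with probability at least $2/3$.
\end{itemize}
Known algorithms, such as that of G.~Valiant \cite{valiant15}, take time $N^{\Omega(k)}$. For statistical query learners, all the lower bounds below hold without A0 (see Proposition \ref{prop:reduction}).

\begin{thm}[Optimality of the hinge loss]\label{thm:hinge}
Assume A0, and let $1\le p<2$ and $\M\subset\PP_p$. For every interior point $\mu$ of $\M$ with nonnegative mean,
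\[
\Hg(\mu)\le\ecube(\M)\le\elin(\M)\le\sup_{\mu'\in\M}\Hg(\mu').
\]
In particular, if $\M$ is nonempty and open, and its members have nonnegative means, then
\[
\elin(\M)=\ecube(\M)=\sup_{\mu\in\M}\Hg(\mu).
\]
\end{thm}

\begin{rmk}[Consequence for margin bounds]
Let $\Gamma$ be upper semicontinuous on $\PP_p$, with $p<2$. Suppose that for each $\varepsilon>0$ some efficient learner has error at most $\Gamma(\mu)+\varepsilon$ whenever a score has margin law $\mu$. Applying the theorem to the open class $\{\Gamma<\Gamma(\mu)+\varepsilon\}$ gives $\Gamma(\mu)\ge\Hg(\mu)$ for every $\mu$ with nonnegative mean. So the hinge bound is pointwise the best efficient bound of this kind.

Such a $\Gamma$ may combine upper bounds on margin errors $\Prb\{U\le\gamma\}$, the mean margin, and finitely many Lipschitz risks. The losses need not be convex or monotone. The margin pursuit loss is included at every level and every finite scale.
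\end{rmk}

To see what changes at $p=2$, we localize at a single law. Let $\elin(\mu;p)$ and $\ecube(\mu;p)$ be the limits of the efficient errors of the $W_p$-ball about $\mu$ as its radius decreases to zero.

\begin{thm}[The variance threshold]\label{thm:variance}
Assume A0, and let $\mu\in\PP_p$ have nonnegative mean. Then
\[
\ecube(\mu;p)=
\begin{cases}
\Hg(\mu), & 1\le p<2,\\
\By(\mu), & 2\le p<\infty.
\end{cases}
\]
In the first case $\elin(\mu;p)=\Hg(\mu)$ as well. The second case does not use A0, and its value cannot be improved with unlimited time and data.
\end{thm}

\begin{rmk}[Role of the variance]
Margin variance is usually motivated by generalization. The theorem gives it a computational role, which no lower moment can play. The hard instances have bounded, orthonormal features, so each has a finite margin variance. What fails is a bound on that variance which is independent of the learner's exponent.
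\end{rmk}

Margin pursuit seeks a margin that is concentrated about a prescribed level, which we scale to $1$. This can be expressed without neighborhoods. For a random variable $T>0$, let $\M_T$ be the class of laws satisfying
\[
\Prb\{|U-1|>t\}\le\Prb\{T>t\}\qquad\text{for all }t\ge0,
\]
and let $\mu_T$ be the law of $1-T$.

\begin{thm}[Margins concentrated about a level]\label{thm:envelope}
The following statements hold.
\begin{enumerate}
\item If $\liminf_{t\to\infty}t^p\,\Prb\{T>t\}>0$ for some $p<2$, then under A0 we have $\elin(\M_T)=\ecube(\M_T)=\Hg(\mu_T)$.
\item If $\E T^2<\infty$, then $\ecube(\M_T)\le\Prb\{T\ge1\}$.
\end{enumerate}
\end{thm}

\paragraph{Hiding a mean-zero law}
By Lemma \ref{lem:parts}, the lower bounds amount to showing that a mean-zero part can be made as useless to an efficient learner as a symmetric one. We do this by realizing any mean-zero law as the margin of a low-degree polynomial against a parity label. The key step is the following.

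\begin{thm}[Splitting parity]\label{thm:split}
For all $1\le p<2$ and $\delta,\varepsilon>0$, there are $m\ge1$, functions $A,A':\{-1,1\}^m\to\{-1,1\}$, and real polynomials $q,q'$ of degree at most $\delta m$, such that
\[
AA'=\chi,\qquad \|A-q\|_p\le\varepsilon,\qquad \|A'-q'\|_p\le\varepsilon.
\]
\end{thm}

\begin{rmk}
The statement is false for $p=2$. If $\delta<1/2$, then $q$ and $\chi q'$ are orthogonal, so they cannot both be close to the unit vector $A$ in $L^2$.
\end{rmk}

The functions $(A\pm A')/2$ each vanish on one parity class and are signs on the other. This lets us design the score separately on the two classes.

\begin{lem}[Prescribed margins against parity]\label{lem:law}
Let $1\le p<2$ and $\delta,\varepsilon>0$, and let $\nu\in\PP_p$ have mean zero. There are $m\ge1$ and a random polynomial $Q$ on $\{-1,1\}^m$, determined by finitely many fair bits, with these properties. Its degree is always at most $\delta m$. For every fixed $z$, the law of $\chi(z)Q(z)$ is within $\varepsilon$ of $\nu$ in $W_p$.
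\end{lem}

A polynomial of degree less than $m$ is orthogonal to $\chi$, so the mean-zero condition is necessary. The lemma says that below $L^2$ it is the only obstruction.

Finally, we turn the lemma into a lower bound. Recall that a statistical query learner sees the data only through expectations of $[-1,1]$-valued functions of its choice. Each is returned with an adversarial error no larger than a given tolerance.

\begin{prop}[Reduction]\label{prop:reduction}
Let $1\le p<2$, let $\nu\in\PP_p$ have mean zero, let $\pi$ be simple, and let $\lambda\in(0,1]$ be a dyadic rational. Suppose there is $\varepsilon_0>0$ such that $\lambda\nu'+(1-\lambda)\pi\in\M$ whenever $W_p(\nu',\nu)\le\varepsilon_0$.
\begin{enumerate}
\item Under A0, $\ecube(\M)\ge\lambda/2$.
\item Unconditionally, for all $K,\varepsilon>0$ there is a degree $r$ with the following property. For large $N$, no statistical query learner with $N^{Kr}$ queries of tolerance $N^{-Kr}$ attains $\lambda/2-\varepsilon$ on $\M$ in the cube model.
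\end{enumerate}
\end{prop}

\section{Worked examples}\label{sec:examples}

We evaluate the thresholds in three cases, assuming A0 throughout.

\paragraph{A two-point law}
For $0<\eta<1/2$, let $U=1$ with probability $1-\eta$, and $U=1-1/\eta$ otherwise. This law has mean zero and no symmetric part of positive weight. Hence $\ecube(\mu;p)$ equals $1/2$ for $p<2$, and $0$ for $p\ge2$.

The same law shows that Theorem \ref{thm:hinge} fails in the linear model for $p\ge3$. There is an odd cubic $g$ with $g(1)=g(1-1/\eta)=1$. The score $g(\langle w,x\rangle)$ is linear in the monomials of degree at most three. Its hinge risk $\E(1-g(U))_+$ is $W_3$-continuous and vanishes at $\mu$. Thus $\elin(\mu;p)=0$ for $p\ge3$.

\paragraph{Margin error and one moment}
Let $\M$ consist of the laws with $\Prb\{U<1\}\le\eta$ and $\|U-1\|_p\le b$, where $0<\eta<1$ and $b^p\ge\eta$. For $1\le p<2$,
\begin{equation}\label{eqn:holder}
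\elin(\M)=\ecube(\M)=\tfrac12\min\{1,\;b\,\eta^{1-1/p}\}.
\end{equation}
The upper bound is H\"older's inequality applied to $\E(1-U)_+$. For the lower bound, set $v=\min\{b\eta^{-1/p},1/\eta\}\ge1$. Put mass $\eta'<\eta$ at $1-v$, and the remaining mass at $1+\tau$. For small $\tau>0$ this law is interior to $\M$ and has positive mean. It has a mean-zero part of weight $\eta'+\eta'(v-1)/(1+\tau)$, which can be made arbitrarily close to $\eta v$.

As $p\uparrow2$, the value in (\ref{eqn:holder}) tends to $\frac12\min\{1,b\sqrt\eta\}$. At $p=2$, inequality (\ref{eqn:ramp}) in the appendix gives $\ecube(\M)\le\eta$.

The margin pursuit loss of \cite{holland} at level $1$ and scale $s$ is at most $(2\sqrt2/3)\,s\,|u-1|$. Taking $p=1$ therefore shows that a margin pursuit risk of $R$ cannot be converted efficiently into an error below $\min\{1/2,\,3R/(4\sqrt2\,s)\}$. This remains so however small the positive bound on the margin error is.

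\paragraph{A Pareto envelope}
Let $\Prb\{T>t\}=(1+t/\sigma)^{-\alpha}$, and write $\eta=\Prb\{T\ge1\}$. For $\alpha>1$ we have $\E[T\mid T>t]=t+(\sigma+t)/(\alpha-1)$. Setting this equal to $1$ identifies the largest mean-zero part of $\mu_T$. Theorem \ref{thm:envelope} then gives
\[
\elin(\M_T)=\ecube(\M_T)=\frac12\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha}\eta
\qquad\text{for }1+\sigma\le\alpha<2.
\]
As $\alpha\uparrow2$ the factor multiplying $\eta$ tends to $2$, while for $\alpha>2$ we have $\ecube(\M_T)\le\eta$.

\section{Concluding remarks}

Below the second moment, the computational value of a margin distribution is given by its hinge risk. In the cube model, control of the variance removes the gap between computation and information entirely. These statements concern worst-case error in polynomial time. They do not rule out advantages of margin pursuit in sample size or on particular data, and the lower bound does not exclude quasi-polynomial time.

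We have not determined $\elin(\mu;p)$ in general for $p\ge2$. For arbitrary inputs, our results place the exponent at which the hinge loss ceases to be optimal in the interval $[2,3]$. Whether it equals $2$ remains open.

\appendix
\section{Technical appendix}

\subsection{Preliminaries}

We identify a function on a cube with its multilinear extension. Simple laws are dense in $\PP_p$. Subtracting the mean shows that simple mean-zero laws are dense among mean-zero laws. The mixture $\lambda\nu+(1-\lambda)\pi$ is $W_p$-continuous in $(\lambda,\nu,\pi)$, by the description of $W_p$-convergence given above.

\begin{lem}[Substitution]\label{lem:subst}
Let $P$ be a multilinear polynomial in $J$ variables, and let $|P|$ be the sum of the absolute values of its coefficients. Let $(X_j,Y_j)$, $j\le J$, be independent pairs with $|X_j|\le1$ and $\|X_j-Y_j\|_p\le\varepsilon$. Then
\[
\|P(X)-P(Y)\|_p\le|P|\big((1+\varepsilon)^J-1\big).
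\]
\end{lem}
\begin{proof}
For each set $S$ of variables,
\[
\prod_{j\in S}Y_j-\prod_{j\in S}X_j=\sum_{\emptyset\ne S'\subset S}\ \prod_{j\in S'}(Y_j-X_j)\prod_{j\in S\setminus S'}X_j .
\]
By independence, the term indexed by $S'$ has $L^p$ norm at most $\varepsilon^{|S'|}$. Sum over $S'$ and then over the monomials of $P$.
\end{proof}

\begin{lem}[Quantile form of $\Hg$]\label{lem:quantile}
Let $\mu$ be any law on $\R$, with quantile function $u(\cdot)$. For $0<\lambda<1$, put $I(\lambda)=\int_0^\lambda u(t)\,dt\in[-\infty,\infty)$. Then $I(\lambda)\le0$ if and only if $\lambda\le2\Hg(\mu)$.
\end{lem}
\begin{proof}
For $a>0$,
\[
\E(1-aU)_+\ge\int_0^\lambda(1-au(t))\,dt=\lambda-aI(\lambda).
\]
For $a=0$ the left side is $1$. So $I(\lambda)\le0$ implies $2\Hg(\mu)\ge\lambda$. If $I(\lambda)>0$, then $u(\lambda)>0$. The choice $a=1/u(\lambda)$ makes the inequality an equality, and so $2\Hg(\mu)<\lambda$.
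\end{proof}

\subsection{Proofs of results in the main text}

The proofs appear in order of dependence, except for that of Theorem \ref{thm:split}. It is given in section \ref{sec:split} and uses only Lemma \ref{lem:subst}.

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix $v\in\R$ and $y\in\{-1,1\}$, and let $t$ be uniform on $[-1,1]$. Then $\sign(v-t)\ne y$ with probability at most $\frac12(1-yv)_+$. The training error of the output is therefore at most half the empirical hinge risk of $\widehat w$, and hence at most half that of any fixed $w$. Affine halfspaces have VC dimension $d+1$, so the expected largest gap between their true and training errors is at most $c_0\sqrt{d/n}$ \cite[Chapters 3--4]{devroye}. Take expectations and minimize over $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parts}]
If $\nu$ is a mean-zero part of weight $\lambda$, then $\E(1-aU)_+\ge\lambda\int(1-au)\,d\nu(u)=\lambda$ for all $a$. Thus $\lambda\le2\Hg(\mu)$.

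Conversely, the function $I$ of Lemma \ref{lem:quantile} extends continuously to $[0,1]$, with $I(0)=0$ and $I(1)\ge0$. That lemma and continuity give $I(2\Hg(\mu))=0$. So the quantiles below level $2\Hg(\mu)$ form a mean-zero part of that weight.

Now let $\check\mu$ be the law of $-U$. For a Lipschitz $g:\R\to[-1,1]$, the odd part of $g$ has $\mu$-expectation $\frac12\int g\,d(\mu-\check\mu)$. Such functions approximate every measurable $[-1,1]$-valued function in $L^1(\mu+\check\mu)$. The supremum over $g$ is therefore the total variation distance $1-(\mu\wedge\check\mu)(\R)$. Hence $2\By(\mu)=(\mu\wedge\check\mu)(\R)$, and $\mu\wedge\check\mu$ is the largest symmetric measure below $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:law}]
Choose $P:\{-1,1\}^J\to\R$ with mean zero whose law is within $\varepsilon/2$ of $\nu$. Its multilinear extension satisfies $P(0)=0$.

Apply Theorem \ref{thm:split} with $\delta/J$ in place of $\delta$, and with an accuracy $\varepsilon'$ to be chosen. For $c\in\{-1,1\}$, put
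\[
u_c=(A+cA')/2,\qquad g_c=(q+cq')/2.
\]
Then $\|u_c-g_c\|_p\le\varepsilon'$. Since $AA'=\chi$, we have $|u_c(z)|=1$ if $\chi(z)=c$, and $u_c(z)=0$ otherwise.

Draw $s^1,\ldots,s^J$ uniformly from $\{\chi=1\}$, and draw fair signs $\sigma_1,\ldots,\sigma_J$, all independently. Writing $zs^j$ for the coordinatewise product, define
\[
Q(z)=\sum_{c=\pm1}c\,P\big(\sigma_1g_c(zs^1),\ldots,\sigma_Jg_c(zs^J)\big).
\]
This has degree at most $\delta m$ in $z$. Let $Q_0$ be the same expression with $u_c$ in place of $g_c$.

Fix $z$. Each $zs^j$ has the same parity as $z$. In $Q_0(z)$, the term with $c=-\chi(z)$ therefore vanishes, because $P(0)=0$. In the other term, the arguments of $P$ are independent fair signs. So $\chi(z)Q_0(z)$ has exactly the law of $P$.

The points $zs^j$ are independent and uniform on one half of the cube. Thus $\|u_c(zs^j)-g_c(zs^j)\|_p\le2\varepsilon'$. Lemma \ref{lem:subst} gives
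\[
\|Q(z)-Q_0(z)\|_p\le2|P|\big((1+2\varepsilon')^J-1\big).
\]
Since $P$ was fixed first, this is at most $\varepsilon/2$ for small enough $\varepsilon'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
We begin with the hard distributions. Let $V\sim\nu$, and choose $\eta\in(0,1/2)$ with $2\eta^{1/p}\|V\|_p\le\varepsilon_0/2$. Let $\delta>0$ be a constant to be chosen. Take $m$ and $Q$ from Lemma \ref{lem:law}, with accuracy $\varepsilon_0/2$.

Let $\omega\in\{-1,1\}^M$ consist of three independent groups of fair bits. The first determines an event $E$ of probability $\lambda$. The second determines a value $v(\omega)\sim\pi$, and the third determines the polynomial $Q=Q_\omega$. Let $k=mL$, with $L$ large enough that $M\le\delta k$. This is possible because $M$ does not depend on $L$.

For a $k$-set $S\subset\{1,\ldots,N\}$, define a distribution $D_S$ as follows. The input $(x,\omega)$ is uniform on $\{-1,1\}^{N+M}$. Outside $E$ the label is $+1$. On $E$ it is $\xi\chi_S(x)$, where $\xi$ is an independent sign equal to $-1$ with probability $\eta$. Let $D_0$ be the same distribution with a fair independent label on $E$. Under $D_0$, every classifier has error at least $\lambda/2$.

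Split $S$ into $m$ blocks of size $L$, and let $z(x)\in\{-1,1\}^m$ list the parities of the blocks. Then $\chi(z(x))=\chi_S(x)$. The score
\[
f(x,\omega)=\mathbf 1_E(\omega)\,Q_\omega(z(x))+\mathbf 1_{E^c}(\omega)\,v(\omega)
\]
has degree at most $\delta k+M$, and so at most $r=\lfloor2\delta k\rfloor$.

Outside $E$ its margin has law $\pi$. On $E$ its margin is $\xi V'$, where $V'=\chi(z(x))Q_\omega(z(x))$. We can couple $V'$ with $V$, independently of $\xi$, so that $\|V'-V\|_p\le\varepsilon_0/2$. Then
\[
\|\xi V'-V\|_p\le\|V'-V\|_p+\|(\xi-1)V\|_p\le\varepsilon_0.
\]
Hence the margin law of $f$ under $D_S$ belongs to $\M$.

For part 1, suppose that a learner with exponent $C$ attains $\lambda/2-\varepsilon$ on $\M$, for some $\varepsilon>0$. Let $c$ be the constant that A0 assigns to $\eta$, and choose $\delta=c/(4C)$. On the instances above the learner runs in time $O(N^{ck/2})$.

Noisy parity examples yield examples from $D_S$: append $\omega$, and replace the label by $+1$ outside $E$. To test whether $i\in S$, also replace $x_i$ by a fresh fair bit in every example. The resulting distribution is $D_S$ if $i\notin S$, and $D_0$ if $i\in S$.

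Run the learner on these examples, and evaluate its output on one more. If it exceeds its time bound or gives no prediction, predict $+1$. The probability of a mistake is at most $\lambda/2-\varepsilon$ if $i\notin S$, and at least $\lambda/2$ if $i\in S$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log N)$ repetitions decide which case holds, with failure probability at most $1/(3N)$. Testing every $i$ recovers $S$ in time $O(N^{ck/2+2})$. Since $k=mL$ can be arbitrarily large, this contradicts A0.

Part 2 uses the Parseval argument of Blum et al.\ \cite{blum}. Choose $\delta<1/(6K)$, so that $3Kr<k$, and put $\tau=(N+M)^{-Kr}$. For a query $\phi$, define
\[
\psi(x)=\tfrac12\E_\omega\,\mathbf 1_E(\omega)\big(\phi(x,\omega,1)-\phi(x,\omega,-1)\big).
\]
Then $|\psi|\le1$, and $\E_{D_S}\phi-\E_{D_0}\phi=(1-2\eta)\widehat\psi(S)$. By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$.

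Fix the learner's random choices, and answer its at most $\tau^{-1}$ queries by their $D_0$-expectations. Regard the error indicator of its output as one further query. For all but $2\tau^{-3}=o\big(\binom Nk\big)$ sets $S$, the answers are valid for $D_S$ and the output has $D_S$-error at least $\lambda/2-\tau$. Now average over $S$ and the learner's choices. For some $S$, an oracle that returns the $D_0$-expectation whenever it is valid forces expected error at least $\lambda/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hinge}]
The upper bound follows from Proposition \ref{prop:upper}, because the linear scores are closed under scaling.

For the lower bound we may assume $\Hg(\mu)>0$. By Lemma \ref{lem:parts}, $\mu=\lambda_0\nu+(1-\lambda_0)\pi_0$, where $\lambda_0=2\Hg(\mu)$, the law $\nu$ has mean zero, and $\nu,\pi_0\in\PP_p$. Choose a dyadic $\lambda\in(0,1]$ near $\lambda_0$, and a simple $\pi$ near $\pi_0$. Since $\mu$ is interior to $\M$ and mixtures are continuous, $\lambda\nu'+(1-\lambda)\pi\in\M$ for all $\nu'$ close enough to $\nu$. Proposition \ref{prop:reduction} gives $\ecube(\M)\ge\lambda/2$. Let $\lambda\to\lambda_0$.
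\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
For $p<2$, apply Theorem \ref{thm:hinge} to balls about $\mu$. The functional $\Hg$ is an infimum of $W_1$-continuous functionals, so it is upper semicontinuous. Its supremum over the ball therefore tends to $\Hg(\mu)$ as the radius tends to zero.

Now let $p\ge2$. For any function $\phi$ on the cube we have the standard identity \cite[Chapter 2]{odonnell}
\[
\sum_S|S|\,\widehat\phi(S)^2=\frac14\sum_i\E\big(\phi(x)-\phi(x^{(i)})\big)^2,
\]
where $x^{(i)}$ is $x$ with coordinate $i$ flipped. Let $f$ be a score of degree at most $r$ with margin $U$. Let $g:\R\to[-1,1]$ be odd and $\ell$-Lipschitz. Applying the identity to $g\circ f$ and to $f$ gives
\[
\sum_S|S|\,\widehat{g\circ f}(S)^2\le\ell^2r\|f\|_2^2=\ell^2r\,\E U^2.
\]
Let $P$ be the part of $g\circ f$ of degree at most $Kr$. Then $\|g\circ f-P\|_2\le\ell\|U\|_2/\sqrt K$. Since $y\,g(f(x))=g(U)\le1$,
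\[
\E(1-yP(x))_+\le\E(1-g(U))+\ell\|U\|_2/\sqrt K.
\]
Run Algorithm \ref{algo:hinge} on the $d\le(N+1)^{Kr}$ monomials of degree at most $Kr$, with $O(d/\varepsilon^2)$ examples. For fixed $K$ and $\varepsilon$ this learner is efficient. Its expected error is at most
\begin{equation}\label{eqn:cube}
\tfrac12\E(1-g(U))+\frac{\ell\|U\|_2}{2\sqrt K}+\varepsilon.
\end{equation}
On a $W_p$-ball of radius $\rho$ about $\mu$, the quantities $\|U\|_2$ and $\E g(U)$ differ from their values at $\mu$ by at most $\rho$ and $\ell\rho$. Let $K\to\infty$ and $\varepsilon\to0$, then let $\rho\to0$, and finally optimize over $g$. This gives $\ecube(\mu;p)\le\By(\mu)$.

We also record the case $g(u)=\max\{-1,\min\{1,u/\gamma\}\}$ with $\gamma>0$. Here (\ref{eqn:cube}) shows that every class $\M$ with uniformly bounded second moments satisfies
\begin{equation}\label{eqn:ramp}
\ecube(\M)\le\sup_{\mu'\in\M}\mu'\big((-\infty,\gamma)\big).
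\end{equation}

It remains to prove the lower bound for $p\ge2$. By Lemma \ref{lem:parts} and density, every ball about $\mu$ contains mixtures $\lambda\nu+(1-\lambda)\pi$ in which $\nu$ is simple and symmetric, $\pi$ is simple, and $\lambda$ is dyadic and arbitrarily close to $2\By(\mu)$. Let finitely many input bits determine an event $E$ of probability $\lambda$, and a score with law $\nu$ on $E$ and law $\pi$ outside $E$. This score is a polynomial of fixed degree. Let the label be a fair coin on $E$, and $+1$ outside $E$. The margin law is then the given mixture, and every classifier has error at least $\lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
For part 2, second moments are uniformly bounded on $\M_T$. So (\ref{eqn:ramp}) gives $\ecube(\M_T)\le\Prb\{T>1-\gamma\}$ for $0<\gamma<1$. Let $\gamma\to0$.

For the upper bound in part 1, every law in $\M_T$ and every $a\ge0$ satisfy
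\[
\E(1-aU)_+\le\E(1-a+a|U-1|)_+\le\E(1-a(1-T))_+.
\]
Proposition \ref{prop:upper} then gives $\elin(\M_T)\le\Hg(\mu_T)$.

For the lower bound, we may increase $p$ so that $1\le p<2$. Fix $0<\lambda<\lambda'<\lambda''<2\Hg(\mu_T)$, with $\lambda$ dyadic. Apply Lemma \ref{lem:quantile} to $\mu_T$ to get $I(\lambda'')\le0$. The quantile function of $\mu_T$ is unbounded below, so its average $I(t)/t$ is either identically $-\infty$ or strictly increasing. In both cases $I(\lambda')<0$.

Let $T'$ be the upper part of $T$ of weight $\lambda'$, so that
\[
\Prb\{T'>t\}=\min\{1,\Prb\{T>t\}/\lambda'\}.
\]
The inequality $I(\lambda')<0$ says that $\E T'>1$. Choose a finite $t_0$ with $\E\min\{T',t_0\}>1$, and let $\theta\in(0,1)$ be the reciprocal of this expectation. Then
\[
V=1-\theta\min\{T',t_0\}
\]
is bounded and has mean zero. Let $\nu$ be its law, and let $\pi$ be the point mass at $1$.

We check the hypothesis of Proposition \ref{prop:reduction}. A law within $\varepsilon_0$ of $\nu$ is the law of some $V+\Delta$ with $\|\Delta\|_p\le\varepsilon_0$. We must show that
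\[
\lambda\,\Prb\{|V+\Delta-1|>t\}\le\Prb\{T>t\}\qquad\text{for all }t\ge0.
\]
Since $T>0$ and $\lambda<1$, there is $t_1>0$ with $\Prb\{T>t_1\}\ge\lambda$. This settles the case $t\le t_1$. By the tail assumption, $c_1=\inf_{t\ge t_1}t^p\,\Prb\{T>t\}$ is positive. For $t>t_1$, the bound $|V-1|\le\theta T'$ and Markov's inequality give
\begin{align*}
\Prb\{|V+\Delta-1|>t\}
&\le\Prb\{T'>t\}+\Prb\{|\Delta|>(1-\theta)t\}\\
&\le\Big(\frac1{\lambda'}+\frac{\varepsilon_0^p}{c_1(1-\theta)^p}\Big)\Prb\{T>t\}.
\end{align*}
For small $\varepsilon_0$ the factor in parentheses is at most $1/\lambda$. Hence $\ecube(\M_T)\ge\lambda/2$. Let $\lambda\uparrow2\Hg(\mu_T)$.
\end{proof}

\subsection{Construction of the parity splitting}\label{sec:split}

Fix $1\le p<2$. Call a pair $(\alpha,\beta)\in(0,1)^2$ \emph{attainable} if for every $\varepsilon>0$ there are $m\ge1$, a function $A:\{-1,1\}^m\to\{-1,1\}$, and real functions $A_{\rm lo},A_{\rm hi}$ such that:
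\begin{itemize}
\item every monomial of $A_{\rm lo}$ has degree at most $\alpha m$;
\item every monomial of $A_{\rm hi}$ has degree at least $\beta m$;
\item $\|A-A_{\rm lo}\|_p\le\varepsilon$ and $\|A-A_{\rm hi}\|_p\le\varepsilon$.
\end{itemize}
We first find one attainable pair with $\alpha<\beta$, and then widen the gap. We use throughout that multiplication by $\chi$ sends a monomial of degree $j$ to one of degree $m-j$.

\begin{lem}[An initial gap]\label{lem:base}
There is $\alpha\in(0,1/2)$ such that $(\alpha,1-\alpha)$ is attainable.
\end{lem}
\begin{proof}
Put $s=p/2$, $\kappa=(1-s)/4$, and $\theta=\sqrt{1+2\kappa}$. Then $0<\kappa\le1/8$ and $1<\theta<2$. Fix $\alpha\in(1-\theta/2,\,1/2)$. For $\zeta\in\mathbb C$ and a fair sign $z$, let
\[
F(\zeta,z)=\frac1{\sqrt2}\Big(1+\frac{\theta-1}{2}(1-\zeta^2)+i\zeta z\Big).
\]

We start by bounding $F$ on the unit circle. We have
\[
e^{-it}F(e^{it},z)=\frac{\cos t+i(z-\theta\sin t)}{\sqrt2},
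\qquad
|F(e^{it},z)|^2=1+\kappa\sin^2t-\theta z\sin t.
\]
Write the last expression as $a(1-uz)$, where $a=1+\kappa\sin^2t$ and $u=(\theta\sin t)/a$. It is nonnegative for both values of $z$, so $|u|\le1$. Also,
\[
u^2\ge\frac{1+2\kappa}{(1+\kappa)^2}\sin^2t\ge\frac34\sin^2t.
\]
Since $0<s<1$, every binomial coefficient $\binom s{2j}$ with $j\ge1$ is negative. The binomial series thus gives $\E(1-uz)^s\le1-s(1-s)u^2/2$. By concavity, $a^s\le1+s\kappa\sin^2t$. Therefore
\begin{equation}\label{eqn:circle}
\E|F(e^{it},z)|^p
\le\Big(1+\frac{s(1-s)}4\sin^2t\Big)\Big(1-\frac{3s(1-s)}8\sin^2t\Big)
\le1-\frac{s(1-s)}8\sin^2t.
\end{equation}

Next we move to a slightly larger circle. Let
\[
\Phi(\rho,t)=\rho^{-p\alpha}\,\E|F(\rho e^{it},z)|^p,
\]
with $t$ taken modulo $2\pi$. By (\ref{eqn:circle}), $\Phi(1,t)\le1$, with strict inequality unless $t\in\{0,\pi\}$. At those two angles,
\[
|F(\pm\rho,z)|^2=\frac12\Big[\Big(1+\frac{\theta-1}2(1-\rho^2)\Big)^2+\rho^2\Big].
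\]
At $\rho=1$ this has value $1$ and derivative $2-\theta$. So $\Phi$ is smooth near $(1,0)$ and $(1,\pi)$, and at both points
\[
\partial_\rho\Phi=p(1-\theta/2-\alpha)<0.
\]
The derivative stays negative near these points. Hence $\Phi(\rho,t)<1$ for all $t$ in a fixed open neighborhood of $\{0,\pi\}$ and all $\rho>1$ close enough to $1$. The remaining angles form a compact set on which $\Phi(1,t)<1$, so the same conclusion holds there by continuity. Fixing such a $\rho>1$ and maximizing over $t$, we obtain $\sigma<1$ with
\begin{equation}\label{eqn:larger}
\|F(\zeta,\cdot)\|_p\le\sigma\rho^\alpha\qquad\text{whenever }|\zeta|=\rho.
\end{equation}

Now take products. Expand
\[
\prod_{j=1}^mF(\zeta,z_j)=\sum_{l=0}^{2m}\zeta^lG_l(z).
\]
Each occurrence of a variable $z_j$ carries a factor $\zeta$, so $G_l$ has degree at most $l$. By independence and (\ref{eqn:larger}), the product has $L^p$ norm at most $(\sigma\rho^\alpha)^m$ when $|\zeta|=\rho$. Cauchy's formula and Minkowski's inequality give $\|G_l\|_p\le\sigma^m\rho^{\alpha m-l}$. At $\zeta=1$ the product equals
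\[
G(z)=\prod_{j=1}^m\frac{1+iz_j}{\sqrt2}=\exp\Big(\frac{i\pi}4\sum_jz_j\Big).
\]
Summing the bounds over $l>\alpha m$ yields
\[
\Big\|G-\sum_{l\le\alpha m}G_l\Big\|_p\le\frac{\rho}{\rho-1}\,\sigma^m.
\]

Finally, let $m$ be a multiple of $4$. Then $G$ takes values in $\{\pm1,\pm i\}$, so $A=\operatorname{Re}G+\operatorname{Im}G$ takes values in $\{-1,1\}$. The identity $z_j(1+iz_j)=i(1-iz_j)$ gives $\chi G=\overline G$, and hence $\chi A=\operatorname{Re}G-\operatorname{Im}G$. Both $A$ and $\chi A$ are therefore within $2\rho\sigma^m/(\rho-1)$ of real polynomials of degree at most $\alpha m$. Take the first polynomial as $A_{\rm lo}$, and $\chi$ times the second as $A_{\rm hi}$. The errors tend to zero as $m\to\infty$.
\end{proof}

\begin{lem}[Reflection and composition]\label{lem:closure}
If $(\alpha,\beta)$ and $(\alpha',\beta')$ are attainable, then so are $(1-\beta,1-\alpha)$ and $(\alpha\alpha',\beta\beta')$.
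\end{lem}
\begin{proof}
For the first pair, replace $(A,A_{\rm lo},A_{\rm hi})$ by $(\chi A,\chi A_{\rm hi},\chi A_{\rm lo})$.

For the second, fix a triple $(A,A_{\rm lo},A_{\rm hi})$ on $m$ bits for $(\alpha,\beta)$, with accuracy $\varepsilon/2$. Then choose a triple $(B,B_{\rm lo},B_{\rm hi})$ on $m'$ bits for $(\alpha',\beta')$, with accuracy $\varepsilon'$.

Since $\beta'>0$, the function $B_{\rm hi}$ has mean zero, and so $|\E B|\le\varepsilon'$. Changing $B$ on at most an $\varepsilon'/2$ fraction of the points makes $\E B=0$. The accuracy is then at most $\varepsilon''=\varepsilon'+2(\varepsilon'/2)^{1/p}$.

On $m$ disjoint blocks $z^1,\ldots,z^m$ of $m'$ bits each, define
\begin{align*}
C&=A\big(B(z^1),\ldots,B(z^m)\big),\\
C_{\rm lo}&=A_{\rm lo}\big(B_{\rm lo}(z^1),\ldots,B_{\rm lo}(z^m)\big),\\
C_{\rm hi}&=A_{\rm hi}\big(B_{\rm hi}(z^1),\ldots,B_{\rm hi}(z^m)\big).
\end{align*}
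The outer polynomials are multilinear and the blocks are disjoint, so degrees add within each monomial. Every monomial of $C_{\rm lo}$ has degree at most $\alpha\alpha'mm'$, and every monomial of $C_{\rm hi}$ has degree at least $\beta\beta'mm'$.

The variables $B(z^j)$ are independent fair signs. So $C$ is within $\varepsilon/2$ of $A_{\rm lo}(B(z^1),\ldots,B(z^m))$, and Lemma \ref{lem:subst} gives
\[
\|C-C_{\rm lo}\|_p\le\varepsilon/2+|A_{\rm lo}|\big((1+\varepsilon'')^m-1\big).
\]
The corresponding bound holds for $C_{\rm hi}$. The outer triple was fixed before $\varepsilon'$, so both errors are at most $\varepsilon$ once $\varepsilon'$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
By Lemma \ref{lem:base}, some pair with $0<\alpha<\beta<1$ is attainable. For positive integers $j$ and $l$, Lemma \ref{lem:closure} shows in turn that
\[
(\alpha^j,\beta^j),\qquad(1-\beta^j,\,1-\alpha^j),\qquad\big((1-\beta^j)^l,\,(1-\alpha^j)^l\big)
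\]
are attainable. Choose $l=\lceil(\alpha\beta)^{-j/2}\rceil$. As $j\to\infty$, we have $l\beta^j\to\infty$ and $l\alpha^j\to0$. So for large $j$, the first entry of the last pair is at most $\delta$, and its second entry is at least $1-\delta$.

Take a triple $(A,A_{\rm lo},A_{\rm hi})$ for that pair, with accuracy $\varepsilon$. Set $A'=\chi A$, $q=A_{\rm lo}$, and $q'=\chi A_{\rm hi}$. Then $AA'=\chi$, both polynomials have degree at most $\delta m$, and both errors are at most $\varepsilon$.
\end{proof}

\end{document}
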